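\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\I}{\mathcal I}

\title{The Statistical Value of Rectangle-range Constraints:\\
Ideal Adaptation Fails for Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much prediction accuracy is gained in a linear model with $p$ predictors by knowing a rectangle that contains the coefficient vector and the origin. For orthogonal designs, the oracle inequality of Donoho and Johnstone limits the gain to a factor of order $\log p$. We prove that no power of $\log p$ suffices in general. On some designs, least squares constrained to the rectangle beats every estimator that does not know the rectangle by a factor $\exp(\frac12\sqrt{\log p})$. A gap of the same size occurs for designs with vanishing pairwise correlations and smallest eigenvalue at least $1/2$. Consequently, the hardest rectangular subproblem does not determine the minimax risk of a convex, sign-symmetric parameter set up to logarithmic factors. In the other direction, for every design with $n$ observations, a generalized ridge estimator with data-driven weights is minimax on all these rectangles at once, up to $n^{1/3}$ and logarithmic factors. When $\log p=n^{1/4}$ the lower and upper bounds meet, and the largest possible gain is $n^{1/2+o(1)}$.
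\end{abstract}

\textbf{MSC2020 subject classifications:} Primary 62J07, 62C20; secondary 94B05

\section{Introduction}

Regression coefficients often come with known ranges. Nonnegativity is used for index tracking in \cite{wu}. The arbitrary rectangle-range generalized elastic net (ARGEN) of Ding et al.\ \cite{ding} allows any interval for each coefficient:
\begin{equation}\label{argen}
\widehat\beta\in\argmin_{\beta\in\I}\big(\|Y-X\beta\|^2+\lambda^{(1)}\mathrm w'|\beta|+\lambda^{(2)}\beta'\Sigma\beta\big),\qquad \I=[s,t]\subset\R^p.
\end{equation}
The case $\lambda^{(1)}=\lambda^{(2)}=0$ is called arbitrary rectangle-range least squares (ARLS). The method rests on two expectations: that the rectangle carries useful information, and that predictor-specific penalties improve the fit if they can be tuned. These lead to a basic question. How much better can one predict when the rectangle is given than when everything must be learned from the data?

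For orthogonal designs the answer is classical. Donoho et al.\ \cite{dlm} showed that coordinatewise linear shrinkage is minimax on a rectangle up to a constant. Donoho and Johnstone \cite{dj} showed that thresholding mimics ideal shrinkage up to a factor of order $\log p$. Thus one estimator is nearly minimax on all rectangles containing the origin, and hence on all unions of them. This principle underlies the adaptivity theory of wavelet shrinkage.

Several parts of this theory extend to correlated designs. On a \emph{known} rectangle, Juditsky and Nemirovski \cite{jn,jnbook} proved that linear estimators are minimax up to a logarithmic factor for every design; see \cite{neykov} for other known constraint sets. The best subset of predictors can be mimicked for every design at a cost of $\log p$ \cite{fg,bm}. Ideal shrinkage can be mimicked for sparse vectors under a restricted isometry condition \cite{ct}. One can also compete with any finite list of linear smoothers \cite{bellec} or of penalty matrices \cite{by}, at a cost logarithmic in the length of the list. One might therefore expect adaptation to an \emph{unknown} rectangle to cost a power of $\log p$ for every design. We know of no earlier result that decides this, and we show that it is false. Our contributions are as follows.
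\begin{enumerate}
\item We construct designs on which knowing the rectangle reduces the risk by a factor $\exp(\frac12\sqrt{\log p})$. The bound holds against all estimators, whatever their computational cost. See Theorem \ref{thm:main}.
\item We show that a convex, sign-symmetric parameter set can be harder than all the rectangles inside it by more than any power of $\log p$. See Corollary \ref{cor:hardest}.
\item We give a tuning rule for the matrix $\Sigma$ in (\ref{argen}) that adapts to all rectangles containing the origin, up to $n^{1/3}$ and logarithmic factors. Even the oracle choice of a subset can lose a factor of order $n^{1/2}$. See Theorem \ref{thm:upper}.
\item When $\log p=n^a$, we show that the gain can be $n^{\sqrt a-o(1)}$, and that this exponent is exact at $a=1/4$. See Theorem \ref{thm:exponent}.
\end{enumerate}
When $p$ is polynomial in $n$, our lower and upper bounds do not match.

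We write $(\bullet)'$ for the transpose, without conjugation in the complex case. The symbol $\|\bullet\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, $\|\bullet\|_F$ the Frobenius norm, and $\preceq$ the positive semi-definite order. The $j$th column of $X$ is $X_j$, and $P_T$ is the orthogonal projection onto the span of $(X_j)_{j\in T}$. The indicator vector of a set $S$ is $\mathbf 1_S$. The letter $C$ denotes absolute constants that may change from line to line.

Our model is
\begin{equation}\label{model}
Y=X\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where $X$ is a deterministic $n\times p$ matrix and $p\ge2$. The noise level is known, and by rescaling we take $\sigma=1$.

Section \ref{sec:value} defines the value of a rectangle range and states the lower bounds. Section \ref{sec:tuning} presents the tuning rule and the upper bound. Section \ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

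\section{The Value of a Rectangle Range}\label{sec:value}

\subsection{Definition}

The prediction risk of an estimator $\widehat\theta=\widehat\theta(Y)$, and the minimax risk on a set $\Theta\subset\R^p$, are
\[
r(\widehat\theta,\beta^*)=\E\|\widehat\theta-X\beta^*\|^2,\qquad
R_X(\Theta)=\inf_{\widehat\theta}\sup_{\beta^*\in\Theta}r(\widehat\theta,\beta^*).
\]
A rectangle is a set $[s,t]=\prod_j[s_j,t_j]$. Its sides may be unbounded or reduced to a point.

\begin{definition}
The \emph{value of the range} for the design $X$ is
\[
\Pi(X)=\inf_{\widehat\theta}\ \sup_{\I\ni0}\ \sup_{\beta^*\in\I}\ \frac{r(\widehat\theta,\beta^*)}{1+R_X(\I)},
\]
where $\I$ runs over the rectangles containing the origin, and $\widehat\theta$ may depend on $X$ but not on $\I$. We denote by $\Pi(n,p)$ the supremum of $\Pi(X)$ over all $n\times p$ designs.
\end{definition}

The condition $0\in\I$ excludes tiny rectangles that simply disclose $\beta^*$. The term $1$ is the cost of estimating one parameter, as in \cite{dj}. If $X$ has orthonormal columns, then $R_X([s,t])$ is of order $\sum_j\min\{(t_j-s_j)^2,1\}$ by \cite{dlm}. Soft thresholding satisfies \cite{dj}
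\[
r(\widehat\theta,\beta^*)\le(2\log p+1)\Big(1+\sum_{j}\min\{(\beta_j^*)^2,1\}\Big).
\]
Hence $\Pi(X)\le C\log p$ for these designs.

\subsection{Failure of Logarithmic Adaptation}

The following is our main result. It is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:main}
Let $p$ be sufficiently large and let $1\le k\le p^{1/4}$ be an integer. There exist a design $X$ with $p$ columns and at most $2p$ rows, and a finite family $\mathcal F$ of rectangles of the form $[0,t]$, such that
\begin{equation}\label{gap}
\max_{\I\in\mathcal F}R_X(\I)\le3k
\qquad\mbox{and}\qquad
R_X\Big(\bigcup_{\I\in\mathcal F}\I\Big)\ge4k\exp\Big(\frac12\sqrt{\log p}\Big).
\end{equation}
In particular, $\Pi(X)\ge\exp(\frac12\sqrt{\log p})$. Either one of the following properties can be imposed in addition.
\begin{description}
\item[(i)] The columns have unit norm, $X'X\succeq I/2$, and $|X_i'X_j|\le\exp(-\frac12\sqrt{\log p})$ for $i\ne j$.
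\item[(ii)] For every $\I\in\mathcal F$, ARLS on $\I$ has risk at most $3k$ at every $\beta^*\in\I$.
\end{description}
\end{theorem}

By (i), restricted eigenvalue conditions such as the one in \cite{ding} do not restore logarithmic adaptation. By (ii), the whole gain can be collected by the simplest member of the family (\ref{argen}). Since $k$ can be a power of $p$, the gap cannot be absorbed into a polylogarithmic additive remainder. The rectangles that we construct have some sides equal to $\{0\}$. Widening these slightly, so that $s_j<t_j$ as in \cite{ding}, changes the risks by arbitrarily small amounts.

The design comes from a Reed--Muller code. Each predictor is the graph of a low-degree polynomial along one line of a finite vector space. A polynomial $f$ on the whole space selects the predictors that agree with it, and these define a rectangle. Since lines are evenly spread, the image of the rectangle is close to a segment, and estimation on it is a one-parameter problem. Without the rectangle one has to learn $f$, which has far more coefficients than its restriction to a line. This geometry is borrowed from low-degree testing \cite{rs}. Graphs of polynomials were also used as columns by DeVore \cite{devore}, to build restricted isometries.

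\subsection{Hardest Rectangular Subproblems}

Let $\Theta$ be convex and invariant under sign changes of the coordinates. Then $\Theta$ is a union of rectangles containing the origin, so
\[
\sup_{\I\subset\Theta}R_X(\I)\le R_X(\Theta)\le\Pi(X)\Big(1+\sup_{\I\subset\Theta}R_X(\I)\Big).
\]
For orthogonal designs, the hardest rectangle therefore gives the minimax risk up to a logarithm. This method of finding minimax rates does not extend to correlated designs.

\begin{corollary}\label{cor:hardest}
For all large $p$ there exist a design with property (i) of Theorem \ref{thm:main} and a compact convex set $\Theta$, invariant under sign changes of the coordinates, such that
\[
R_X(\Theta)\ge\exp\Big(\frac14\sqrt{\log p}\Big)\Big(1+\sup_{\I\subset\Theta}R_X(\I)\Big),
\]
where the supremum is over all rectangles contained in $\Theta$.
\end{corollary}

\subsection{Exponentially Many Predictors}

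When $\log p=n^a$, the classical cost $\log p$ would give the exponent $a$. The true exponent is at least $\sqrt a$.

\begin{theorem}\label{thm:exponent}
Let $0<a<1$ and $\log p_n=n^{a+o(1)}$. Then
\[
n^{\sqrt a-o(1)}\le\Pi(n,p_n)\le n^{\max\{(1+2a)/3,\,2a\}+o(1)}.
\]
In particular, $\Pi(n,p_n)=n^{1/2+o(1)}$ when $a=1/4$.
\end{theorem}

The lower bound is proved in Appendix \ref{app:lower}. The upper bound follows from Theorem \ref{thm:upper} below.

\section{Hyper-parameter Optimization without the Range}\label{sec:tuning}

We now show how much of the value of the range can be recovered by tuning $\Sigma$. For $w\in[0,\infty]^p$, consider (\ref{argen}) with $\I=\R^p$, $\lambda^{(1)}=0$ and $\lambda^{(2)}\Sigma=\diag(w)^{-1}$:
\[
\widehat\beta_w\in\argmin_{\beta}\big(\|Y-X\beta\|^2+\|\beta\|_w^2\big),\qquad \|\beta\|_w^2:=\sum_j\frac{\beta_j^2}{w_j}.
\]
Here $w_j=0$ forces $\beta_j=0$, with $0/0=0$, and $w_j=\infty$ leaves $\beta_j$ unpenalized. The fitted vector is $H_wY$ for a symmetric matrix $0\preceq H_w\preceq I$. For finite weights,
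\[
H_w=K_w(I+K_w)^{-1},\qquad K_w=\sum_jw_jX_jX_j'.
\]
The variance of the fit is $\tr H_w^2\le p$.

The grids for $\Sigma$ in \cite{ding} have size exponential in $p$. We use smaller grids that depend on the design. They are constructed in Appendix \ref{app:grid}.

\begin{lemma}\label{lem:grid}
For every design and every $k\in\{1,\ldots,p\}$ there is a finite set $\mathcal W_k\subset[0,\infty]^p$, with $\log\#\mathcal W_k\le Ck\log^2p$, that has the following property. If $w\in[0,\infty)^p$, $\tr H_w^2\le k$ and $\|\beta\|_w<\infty$, then some $v\in\mathcal W_k$ satisfies
\[
\|(I-H_v)X\beta\|^2\le C\|\beta\|_w^2\qquad\mbox{and}\qquad\tr H_v^2\le10k.
\]
\end{lemma}

For $v\in\mathcal W:=\bigcup_k\mathcal W_k$ put $\Delta_v=\min\{k+\log\#\mathcal W_k:\ v\in\mathcal W_k\}$. We select the weights by a penalized Mallows criterion:
\begin{equation}\label{rule}
\widehat v\in\argmin_{v\in\mathcal W}\big(\|Y-H_vY\|^2+2\tr H_v+54\Delta_v\big),\qquad\widehat\theta=H_{\widehat v}Y.
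\end{equation}

\begin{theorem}\label{thm:upper}
Let $X$ be any design and $\I$ any rectangle containing the origin. Put $\rho=(1+R_X(\I))\log(2n)$. The estimator (\ref{rule}), which does not depend on $\I$, satisfies
\[
\sup_{\beta^*\in\I}r(\widehat\theta,\beta^*)\le C\big\{(n\rho^2\log^2p)^{1/3}+\rho\log^2p\big\}.
\]
Consequently $\Pi(n,p)\le C\log(2n)\{(n\log^2p)^{1/3}+\log^2p\}$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The exponent $1/3$ cannot be obtained by comparison with the best subset, as in \cite{fg,bm}. To see this, let $e_0,\ldots,e_p$ be the standard basis of $\R^{p+1}$, and take $X_j=e_0+p^{1/4}e_j$ and $\beta_j^*=p^{-3/4}$. Projecting $Y$ onto $e_0$ shows that $R_X([0,\beta^*])\le2$. On the other hand, $X\beta^*$ is at distance $1$ from $p^{1/4}e_0$, whose squared distance to the span of $h$ columns is $p/(h+\sqrt p)$. Least squares on any fixed subset of size $h$ therefore has risk at least
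\[
h+\frac{p}{2(h+\sqrt p)}-1\ge\frac{\sqrt p}4-1.
\]

\section{Conclusion and Future Perspectives}\label{sec:conclusion}

With orthogonal predictors, a rectangle range containing the origin can be replaced by thresholding at a logarithmic cost. With correlated predictors, the range can carry information that no estimator recovers at a polylogarithmic cost. This gives a decision-theoretic reason to impose known ranges, as in \cite{ding}. When the range is unknown, predictor-specific ridge weights give a polynomially better worst-case guarantee than the best subset.

Two questions remain open. First, for $n$ of order $p$ we only know that $\Pi(n,p)$ lies between $\exp(\frac12\sqrt{\log p})$ and $p^{1/3+o(1)}$. Our lower bound uses three features of the code: its words are far apart, they have few restrictions to each block, and the blocks form a $2$-design. Any better code with these features would improve it. Second, the rule (\ref{rule}) searches a very large grid, and we make no claim of computational efficiency. The best adaptation factor achievable in polynomial time may be larger than $\Pi(n,p)$.

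\appendix

\section{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor:hardest} and Theorem \ref{thm:exponent}}\label{app:lower}

Fix a prime $q\ge31$ and integers $1\le j<m$ and $1\le d\le q/2$. Put
\[
\ell=\min\Big\{q^j,\binom{m+d}{m}\Big\}.
\]
Let $f$ range over the polynomials of total degree at most $d$ on $\F_q^m$. There are at least $q^\ell$ of them.

\begin{lemma}\label{lem:code}
There is a matrix $A$ with $q^{m+1}$ rows and $p_0\le q^{m(j+1)+\binom{j+d}{j}}$ columns, and for each $f$ there are a unit vector $u_f$ and a set $S_f$ of column indexes, of size $M$ independent of $f$, such that:
\begin{description}
\item[(a)] $A\mathbf 1_{S_f}=\sqrt\ell\,u_f$, and $u_f'A_i=\sqrt\ell/M$ for $i\in S_f$.
\item[(b)] $\|(I-u_fu_f')A\delta\|\le1$ whenever $|\delta|\le\mathbf 1_{S_f}$ coordinatewise.
\item[(c)] $u_f'u_g\le1/2$ for $f\ne g$.
\item[(d)] All columns have the same squared norm $\nu\le1/M$. If $j=1$, the inner product of two distinct columns lies in $[0,\nu d/q]$.
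\end{description}
\end{lemma}

\begin{proof}
Call an affine subspace of $\F_q^m$ of dimension $j$ a flat. There are $N=q^m$ points and $M\le q^{m(j+1)}$ flats, each with $b=q^j$ points. Every point lies on $r=Mb/N$ flats, and every pair of distinct points lies on the same number $r_0<r$ of flats. The $N\times M$ incidence matrix $Z$ thus satisfies
\begin{equation}\label{incidence}
ZZ'=(r-r_0)I+r_0\mathbf 1\mathbf 1'.
\end{equation}
This matrix is nonsingular, so $M\ge N$.

Index the rows of $A$ by $\F_q^m\times\F_q$. Index its columns by the pairs $(B,g)$, where $B$ is a flat and $g:B\to\F_q$ is a polynomial function of degree at most $d$. Each flat carries $q^{\binom{j+d}{j}}$ such functions. The column $(B,g)$ is $c$ times the indicator of the graph $\{(x,g(x)):x\in B\}$, where $c=\sqrt\ell/(r\sqrt N)$. Let $S_f$ be the set of the pairs $(B,f|_B)$, and let $u_f$ be $N^{-1/2}$ times the indicator of the graph of $f$.

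The columns in $S_f$ vanish outside the graph of $f$, and on that graph they form the matrix $cZ$. This gives (a). By (\ref{incidence}),
\[
\|(I-u_fu_f')A\delta\|^2\le c^2r\|\delta\|^2\le c^2rM=\ell/b\le1,
\]
which is (b). By the Schwartz--Zippel lemma, distinct polynomials agree on at most a fraction $d/q$ of the points, which gives (c). Finally, $\nu=c^2b=\ell N/(M^2b)\le1/M$. If $j=1$, two distinct lines share at most one point, and two distinct polynomials on the same line agree in at most $d$ points. This proves (d).
\end{proof}

Let $\I_f=[0,\mathbf 1_{S_f}]$. For $\Omega>0$ define two designs,
\[
X^{(1)}=\begin{pmatrix}A\\ \sqrt\nu\,I_{p_0}\end{pmatrix},\qquad
X^{(2)}=\begin{pmatrix}A\\ \Omega\mathbf 1'\end{pmatrix}.
\]
We extend $u_f$ by zeros on the added rows.

\begin{lemma}\label{lem:block}
For $X^{(1)}$, the estimator $u_fu_f'Y$ has risk at most $3$ on $\I_f$. For $X^{(2)}$ with $\Omega$ large enough, ARLS on $\I_f$ has risk at most $3$ on $\I_f$. For both designs, the Bayes risk under $\beta^*=\mathbf 1_{S_f}$, with $f$ uniformly distributed, is at least $\ell/8$.
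\end{lemma}

\begin{proof}
By (b) and (d),
\begin{equation}\label{nearline}
\|(I-u_fu_f')X^{(1)}\delta\|^2\le1+\nu M\le2\qquad\mbox{if }|\delta|\le\mathbf 1_{S_f}.
\end{equation}
The projection has variance $1$, which proves the first claim.

For the second claim, let $\widehat\beta$ be an ARLS solution. Put $\delta=\widehat\beta-\beta^*$ and $\zeta=\Omega\sum_i\delta_i$. By (a) and (b),
\[
\|X^{(2)}\delta\|^2\le(1+\ell/\Omega^2)\zeta^2+1.
\]
Suppose $\zeta>0$. Then some $\delta_i$ is positive, so $\widehat\beta_i$ can be decreased within the rectangle. By optimality, column $i$ has a nonnegative inner product with the residual $Y-X^{(2)}\widehat\beta$. The residual has norm at most $\|\epsilon\|$, because $\beta^*$ is feasible. Its last entry is $\epsilon_0-\zeta$, where $\epsilon_0$ denotes the last entry of $\epsilon$. Since $\|A_i\|\le1$, we get $\Omega(\epsilon_0-\zeta)+\|\epsilon\|\ge0$. The case $\zeta<0$ is symmetric. Hence $|\zeta|\le|\epsilon_0|+\|\epsilon\|/\Omega$, and the risk is at most $2+o(1)$ as $\Omega\to\infty$, uniformly in $f$ and $\beta^*$.

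For the last claim, let $\theta_f$ be the mean of $Y$ under $\beta^*=\mathbf 1_{S_f}$. In both designs, the $\theta_f$ lie within squared distance $\ell+1$ of a common point. So the mutual information between $f$ and $Y$ is at most $(\ell+1)/2$. By Fano's inequality, every guess of $f$ is wrong with probability at least
\[
1-\frac{(\ell+1)/2+\log2}{\ell\log q}\ge\frac12.
\]
By (a) and (c), $\|\theta_f-\theta_g\|^2\ge\ell$ for $f\ne g$. Rounding an estimator to the nearest $\theta_g$ shows that its loss is at least $\ell/4$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $j=1$, $m=d=\lfloor0.4\sqrt{\log p}\rfloor$ and a prime $q\in[4^m,2\cdot4^m]$. For large $p$,
\begin{equation}\label{params}
p_0\le q^{3m+1}\le2^{(2m+1)(3m+1)}\le p^{0.7},\qquad
\ell=\binom{2m}m\ge\frac{4^m}{2m+1}\ge\exp\big(0.55\sqrt{\log p}\big).
\end{equation}
Form the block diagonal design with $k$ copies of $X^{(1)}$, or with $k$ copies of $X^{(2)}$. It has $kp_0\le p$ columns. Let $\mathcal F$ consist of the products $\I_{f_1}\times\cdots\times\I_{f_k}$. Risks add over the blocks, ARLS separates over them, and Bayes risks add when $f_1,\ldots,f_k$ are independent. Lemma \ref{lem:block} gives the upper bound $3k$ and the lower bound $k\ell/8$, which proves (\ref{gap}).

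For (ii), use $X^{(2)}$ and add zero columns until there are $p$. For (i), use $X^{(1)}$, divide the design by $\sqrt{2\nu}$ and multiply the rectangles by $\sqrt{2\nu}$. Then add orthonormal columns supported on new rows. By (d), the Gram matrix has unit diagonal, dominates $I/2$, and has off-diagonal entries between $0$ and $d/(2q)\le\exp(-\frac12\sqrt{\log p})$. In both cases the added coefficients have range $\{0\}$, and there are at most $kq^{m+1}+p\le2p$ rows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hardest}]
Use $X=X^{(1)}$ with the parameters in (\ref{params}). The rescaling and padding above do not affect the argument. Let $\Theta$ be the convex hull of the rectangles $[-\mathbf 1_{S_f},\mathbf 1_{S_f}]$. By Lemma \ref{lem:block}, $R_X(\Theta)\ge\ell/8$.

Let $\I\subset\Theta$ be a rectangle. One of its vertices maximizes all the $|\beta_i|$ simultaneously, and this vertex lies in $\Theta$. So there is a probability vector $(\pi_f)$ such that $|\beta|\le\sum_f\pi_f\mathbf 1_{S_f}$ for all $\beta\in\I$. Each such $\beta$ can be written as $\sum_f\pi_f\delta_f$ with $|\delta_f|\le\mathbf 1_{S_f}$. By (a) and (\ref{nearline}),
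\[
X\beta=\sqrt\ell\sum_f\pi_fc_fu_f+e,\qquad|c_f|\le1,\quad\|e\|^2\le2.
\]
Let $P$ project onto $h=\lceil\sqrt\ell\rceil$ leading eigenvectors of $\Gamma=\sum_f\pi_fu_fu_f'$, which has trace $1$. For a unit vector $z$ with $Pz=0$, we have $(\sum_f\pi_fc_fz'u_f)^2\le z'\Gamma z\le1/h$. The risk of $PY$ on $\I$ is therefore at most $h+2\ell/h+4\le3\sqrt\ell+5$. Since $(\ell/8)/(3\sqrt\ell+6)\ge\sqrt\ell/72$, the result follows from (\ref{params}).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exponent}]
Fix $1\le j<m$ with $j/m<\sqrt a$. Choose a prime $q$ between $\frac12(n-1)^{1/(m+1)}$ and $(n-1)^{1/(m+1)}$, and put $d=\lceil q^{j/m}\rceil$. For large $n$ we have $d\le q/2$, $\ell\ge q^j/m!$ and
\[
\log p_0=O\big(q^{j^2/m}\log q\big)=o\big(n^{(j/m)^2}\big).
\]
Hence $X^{(2)}$ can be padded with zeros to size $n\times p_n$. Lemma \ref{lem:block} gives $\Pi(n,p_n)\ge\ell/32\ge n^{j/(m+1)-o(1)}$. The ratio $j/(m+1)$ can be taken arbitrarily close to $\sqrt a$.
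\end{proof}

\section{Proof of Lemma \ref{lem:grid}}\label{app:grid}

We attach a short description to each pair $(w,\beta)$, and show that pairs with the same description are well fitted by the same weights. The descriptions combine Maurey's sampling method \cite{pisier} with spectral sparsification \cite{bss,cnw}. Using $O(\log p)$ samples to control $p$ tests at once resembles the subsampling of free games in \cite{aim}. Throughout this appendix,
\[
\eta=1/1200,\qquad L=32/\eta^2,\qquad \chi(s)=\min\{s,1\}^2.
\]

We use the following theorem of Cohen et al.\ \cite[Section 4]{cnw}. For any matrix $Z$, any $h\ge1$ and any $\delta\in(0,1/2)$, there is a nonnegative diagonal matrix $D$ with at most $Ch/\delta^2$ nonzero entries such that
\begin{equation}\label{cnw}
\|Z'(D-I)Z\|\le\delta\big(\|Z\|^2+\|Z\|_F^2/h\big).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $Z$ have $p$ rows, with $\|Z\|\le1$ and $\|Z\|_F^2\le h$, where $h\ge1$. There is a random diagonal matrix $D$ with $\E D\preceq4I$ whose every realization has at most $Ch$ nonzero entries, has entries in $\frac\eta2\mathbb Z\cap[0,4p]$, and satisfies $\|Z'(D-I)Z\|\le\eta$.
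\end{lemma}

\begin{proof}
Let $\mathcal D$ be the finite set of diagonal matrices with the last three properties. Given a probability vector $c\in\R^p$, put $\bar c_j=(c_j+1/p)/2$ and append the column $(\sqrt{\bar c_j})_j$ to $Z$. Apply (\ref{cnw}) to the enlarged matrix, with $h+1$ in place of $h$ and $\delta=\eta/6$. We obtain $\|Z'(D-I)Z\|\le\eta/2$ and $\sum_j\bar c_jD_{jj}\le2$. In particular $D_{jj}\le4p$ and $\sum_jc_jD_{jj}\le4$. Rounding the entries down to multiples of $\eta/2$ gives an element of $\mathcal D$ with $\sum_jc_jD_{jj}\le4$. Since $c$ was arbitrary, the minimax theorem yields a distribution on $\mathcal D$ with $\E D_{jj}\le4$ for all $j$.
\end{proof}

\begin{lemma}\label{lem:majority}
Let $\mathcal Q\subset\mathbb C^p$ be finite. Suppose that each element $o$ of a set $\mathcal O$ comes with vectors $\phi(o)\in\mathbb C^p$ and $\delta(o)\in\R^p$, and with a random $\widehat\phi\in\mathcal Q$, such that
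\[
\mathbb P\big(|\widehat\phi_j-\phi_j(o)|>\delta_j(o)\big)\le1/16\qquad\mbox{for each }j.
\]
Then $\mathcal O$ splits into at most $(\#\mathcal Q)^{C\log p}$ cells such that $|\phi_j(o)-\phi_j(\tilde o)|\le\delta_j(o)+\delta_j(\tilde o)$ for all $j$ and all $o,\tilde o$ in the same cell.
\end{lemma}

\begin{proof}
Take $J=\lfloor\log_2p\rfloor+1$ independent copies of $\widehat\phi$. The probability that at least half of them fail at coordinate $j$ is at most $2^J16^{-J/2}<1/p$. So we can assign to $o$ a tuple in $\mathcal Q^J$ in which, for every $j$, more than half of the entries are accurate. If $o$ and $\tilde o$ receive the same tuple, then for every $j$ some entry is accurate for both.
\end{proof}

Fix vectors $x_1,\ldots,x_p\in\R^n$ and an integer $k\ge1$. For $w\in[0,\infty)^p$, let $U$ have columns $\sqrt{w_j}\,x_j$ and let $K=UU'$. Call a pair $(w,\gamma)$, with $\gamma\in\R^p$, \emph{admissible} if
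\[
w_j\|x_j\|^2\in\tfrac1p\mathbb Z\cap[0,p]\ \mbox{ for all }j,\qquad\tr\chi(K)\le k,\qquad\|\gamma\|\le1.
\]
Objects associated with a second pair carry a tilde.

\begin{lemma}\label{lem:cover}
The admissible pairs split into at most $\exp(Ck\log^2p)$ cells, within each of which $\|U\gamma-\widetilde U\tilde\gamma\|\le C$.
\end{lemma}

\begin{proof}
Split the singular value decomposition as $U=V\Lambda^{1/2}W'+U_0$, where $\Lambda$ holds the eigenvalues of $K$ that exceed $1$. Thus $V$ and $W$ have at most $k$ orthonormal columns, $V'U_0=0$ and $U_0W=0$. Put $E=U_0U_0'$ and $G=U_0'U_0$. Define
\[
\psi(s)=\begin{cases}s,&s\le1,\\ L/(s+L),&s>1,\end{cases}
\qquad z=(1+\mathrm i)L,\qquad F(s)=\frac{s}{s+z}.
\]

\emph{Step 1: a sparse estimate of $x'F(K)x$.}
Draw $D_1$ by Lemma \ref{lem:sample} with $Z=(W,G)$, for which $\|Z\|\le1$ and $\|Z\|_F^2=\tr\chi(K)\le k$. Given $D_1$, draw $D_2$ by the same lemma, with $Z$ an orthonormal basis of the span of the columns of $W$ and $GD_1^{1/2}$. This span has dimension at most $Ck$. Hence $D_1$ and $D_2$ have at most $Ck$ nonzero entries. For $g=1,2$, put $W_g=D_g^{1/2}W$ and $U_g=UD_g^{1/2}$, and let $N=D_2^{1/2}GD_1^{1/2}$. Then
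\[
\|W_g'W_g-I\|\le\eta,\qquad\|N\|^2\le2\|GD_1G\|\le4,\qquad U_2'U_1=W_2\Lambda W_1'+N.
\]
For $x\in\R^n$ define
\[
\widehat F(x)=\frac12b'(B+zI)^{-1}b,\qquad
B=\begin{pmatrix}0&U_1'U_2\\U_2'U_1&0\end{pmatrix},\qquad
b=\begin{pmatrix}U_1'x\\U_2'x\end{pmatrix}.
\]
Since $B$ is real and symmetric, $\|(B+zI)^{-1}\|\le1/L$.

Put $a=V'x$ and $\alpha=(\Lambda+zI)^{-1}\Lambda^{1/2}a$. Let $\xi$ and $h$ be the vectors with blocks
\[
\xi_g=D_g^{1/2}U_0'x,\qquad h_g=W_g(W_g'W_g)^{-1}\alpha,\qquad g=1,2.
\]
Then $b_g=W_g\Lambda^{1/2}a+\xi_g$ and $W_g'h_g=\alpha$. Moreover, $\|h\|\le2\|\alpha\|$ and $\|h_g-W_g\alpha\|\le\sqrt2\,\eta\|\alpha\|$. The residual $y=b-(B+zI)h$ has blocks
\[
y_1=\xi_1-N'h_2-z(h_1-W_1\alpha),\qquad y_2=\xi_2-Nh_1-z(h_2-W_2\alpha).
\]
Hence $\|y\|\le\|\xi\|+(4+3\eta L)\|\alpha\|\le\|\xi\|+7\eta L\|\alpha\|$. Since $B+zI$ equals its transpose,
\[
2\widehat F(x)=b'h+h'y+y'(B+zI)^{-1}y,\qquad b'h=2a'F(\Lambda)a+\xi'h.
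\]
It follows that
\[
|\widehat F(x)-a'F(\Lambda)a|\le\|\alpha\|(\|\xi\|+\|y\|)+\frac{\|y\|^2}{2L}\le9\eta L\|\alpha\|^2+\frac{2\|\xi\|^2}{\eta L}.
\]
We have $\E\|\xi\|^2\le8x'Ex$, so $\|\xi\|^2\le128x'Ex$ with probability at least $15/16$. Also $x'F(K)x=a'F(\Lambda)a+x'F(E)x$. The inequality $|s+z|\ge s+L$ gives $L\|\alpha\|^2\le a'\psi(\Lambda)a$ and $|x'F(E)x|\le\eta\,x'Ex$. Therefore, for each $x$,
\begin{equation}\label{sketch}
\mathbb P\big(|\widehat F(x)-x'F(K)x|>9\eta\,x'\psi(K)x\big)\le1/16.
\end{equation}
The function $\widehat F$ depends only on $(U_1,U_2)$. These matrices have at most $Ck$ nonzero columns, each taken from a fixed list of at most $Cp^3$ multiples of the corresponding $x_j$. Thus, over all admissible pairs, $(\widehat F(x_j))_{j\le p}$ takes at most $p^{Ck}$ values. By (\ref{sketch}) and Lemma \ref{lem:majority}, the admissible pairs split into at most $\exp(Ck\log^2p)$ cells within which
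\begin{equation}\label{cellone}
\big|x_j'\{F(K)-F(\widetilde K)\}x_j\big|\le9\eta\,x_j'\{\psi(K)+\psi(\widetilde K)\}x_j\qquad\mbox{for all }j.
\end{equation}

\emph{Step 2: comparison within a cell.}
We claim that (\ref{cellone}) implies
\begin{equation}\label{cross}
\tr\big[(E+\widetilde E)(K+\widetilde K)\big]\le\Psi:=\tr\big[\{\psi(K)+\psi(\widetilde K)\}(K+\widetilde K)\big]\le24Lk.
\end{equation}
The first inequality holds because $E\preceq\psi(K)$ and $\widetilde E\preceq\psi(\widetilde K)$. For the second, multiply (\ref{cellone}) by $|w_j-\tilde w_j|\le w_j+\tilde w_j$ and sum over $j$. This gives
\[
\big|\tr\big[\{F(K)-F(\widetilde K)\}(K-\widetilde K)\big]\big|\le9\eta\Psi.
\]
Let $(s_a)$ and $(t_b)$ be the eigenvalues of $K$ and $\widetilde K$. Let $\pi_{ab}$ be the squared inner products between corresponding orthonormal eigenbases, so that $(\pi_{ab})$ is doubly stochastic. The trace on the left equals
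\[
\sum_{a,b}\pi_{ab}\frac{z(s_a-t_b)^2}{(s_a+z)(t_b+z)}.
\]
Every nonzero term has argument in $[-\pi/4,\pi/4]$, and $|s+z|\le\sqrt2(s+L)$. Taking real parts, we obtain
\begin{equation}\label{J}
\sum_{a,b}\pi_{ab}J(s_a,t_b)\le18\eta\Psi,\qquad J(s,t):=\frac{L(s-t)^2}{(s+L)(t+L)}.
\end{equation}

Next we show that, for $0\le s\le t$,
\begin{equation}\label{scalar}
\{\psi(s)+\psi(t)\}(s+t)\le32J(s,t)+6L\chi(t).
\end{equation}
Since $t\psi(t)\le L\chi(t)$, the left side is at most $2t\psi(s)+2L\chi(t)$. There are three cases.
\begin{itemize}
\item If $t\le2s$, then $t\psi(s)\le2L\chi(s)\le2L\chi(t)$.
\item If $t\le L$, then $t\psi(s)\le t\min\{t,1\}\le L\chi(t)$.
\item Otherwise $J(s,t)\ge tL/\{8(s+L)\}\ge t\psi(s)/16$, because $\psi(s)\le2L/(s+L)$.
\end{itemize}
This proves (\ref{scalar}). Summing it against $\pi_{ab}$ and using (\ref{J}) gives $\Psi\le576\eta\Psi+12Lk$. As $576\eta<1/2$, (\ref{cross}) follows.

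\emph{Step 3: a sparse estimate of $\theta=U\gamma$.}
Draw an index $j$ with probability $\gamma_j^2/\|\gamma\|^2$, and form the vector whose only nonzero entry is $\|\gamma\|^2/\gamma_j$, at position $j$. Let $\gamma^\circ$ be the average of $k$ independent such vectors, with $\gamma^\circ=0$ if $\gamma=0$. Then $e=\gamma^\circ-\gamma$ satisfies $\E ee'\preceq I/k$. Take $D_1$ as in Step 1, independent of $e$, and put
\[
Q=D_1W(W'D_1W)^{-1},\qquad\theta^\circ=U(\gamma^\circ-QW'e).
\]
The vector $\theta^\circ$ lies in the span of at most $Ck$ of the $x_j$. Since $W'Q=I$, we have $\theta^\circ-\theta=U_0(I-QW')e$. For $x\in\R^n$, the vector $u=U_0'x$ satisfies $W'u=0$ and $\|Q'u\|^2\le2u'D_1u$. Hence
\[
\E\{x'(\theta^\circ-\theta)\}^2\le\frac1k\E\big(\|u\|^2+\|Q'u\|^2\big)\le\frac{9\,x'Ex}k.
\]
In particular $\E\|\theta^\circ-\theta\|^2\le9p$. Since $\|\theta\|^2\le\tr K\le p^2$, we have $\|\theta^\circ\|\le18p$ with probability at least $31/32$.

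In each span of at most $Ck$ of the $x_j$, fix a $(1/p)$-net of the ball of radius $18p$. The nets can be chosen with at most $p^{Ck}$ points in total. Let $\bar\theta$ be a point of their union nearest to $\theta^\circ$. By Markov's inequality, for each $j$, with probability at least $15/16$,
\[
|x_j'(\bar\theta-\theta)|\le(288\,x_j'Ex_j/k)^{1/2}+\|x_j\|/p.
\]
Apply Lemma \ref{lem:majority} to $(x_j'\bar\theta)_{j\le p}$, and intersect the resulting cells with those of Step 1. There are at most $\exp(Ck\log^2p)$ intersections. Within each of them, $\delta=\theta-\tilde\theta$ satisfies
\[
(x_j'\delta)^2\le1152\,x_j'(E+\widetilde E)x_j/k+8\|x_j\|^2/p^2\qquad\mbox{for all }j.
\]
Multiply by $w_j+\tilde w_j$, sum over $j$, and use (\ref{cross}). We get $\delta'(K+\widetilde K)\delta\le C$, and so
\[
\|\delta\|^2=\delta'U\gamma-\delta'\widetilde U\tilde\gamma\le\|U'\delta\|+\|\widetilde U'\delta\|\le C.\qedhere
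\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
For each $T\subset\{1,\ldots,p\}$ with $\#T\le4k$, apply Lemma \ref{lem:cover} to $x_j=(I-P_T)X_j$, with $6k$ in place of $k$. Pick one pair $(\tilde w,\tilde\gamma)$ in each nonempty cell. Put into $\mathcal W_k$ the vector $v$ equal to $\infty$ on $T$ and to $\tilde w$ elsewhere. Then $\log\#\mathcal W_k\le Ck\log^2p$. Eliminating the unpenalized coefficients gives
\begin{equation}\label{Hv}
I-H_v=(I+\widetilde K)^{-1}(I-P_T),\qquad\tr H_v^2\le\#T+\tr\chi(\widetilde K)\le10k.
\end{equation}

Now let $w$ and $\beta$ be as in the statement. By homogeneity we may assume $\|\beta\|_w=1$. Note that $\tr\chi(K_w)\le4\tr H_w^2\le4k$. Let $\Gamma_T$ be the Gram matrix of $(\sqrt{w_j}X_j)_{j\in T}$, and choose $T$ to maximize $p^{-\#T}\det\Gamma_T$, the empty set having value $1$. Comparing $T$ with $T\cup\{j\}$ gives $w_j\|x_j\|^2\le p$ for all $j$. Comparing $T$ with $T\setminus\{j\}$ gives $(\Gamma_T^{-1})_{jj}\le1/p$ for $j\in T$. Thus $\tr\Gamma_T^{-1}\le1$, and $K_w$ has at least $\#T$ eigenvalues of size at least $1$. Hence $\#T\le4k$.

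Replacing the $X_j$ by the $x_j$ does not increase any eigenvalue of $K_w$. Increase the weights so that each $w_j\|x_j\|^2$ is rounded up to a multiple of $1/p$. This adds a positive semi-definite matrix of trace at most $1$. Since $\chi$ is $2$-Lipschitz, the resulting matrix $K$ satisfies $\tr\chi(K)\le4k+2\le6k$. Therefore $(I-P_T)X\beta=U\gamma$ for an admissible pair. Let $v$ be the grid point of its cell. By (\ref{Hv}) and Lemma \ref{lem:cover},
\[
\|(I-H_v)X\beta\|\le\|U\gamma-\widetilde U\tilde\gamma\|+\|(I+\widetilde K)^{-1}\widetilde U\tilde\gamma\|\le C+1/2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The first lemma turns a rectangle into ridge weights. Its proof follows the Gaussian prior method of \cite{jn,jnbook}, after a reduction of the number of predictors. The reduction uses a theorem of Talagrand \cite{talagrand} (see also \cite{cp}): for any $y_1,\ldots,y_p\in\R^n$ there are $c_j\ge0$, at most $Cn\log(2n)$ of them nonzero, such that
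\begin{equation}\label{tal}
\frac12\sum_j|y_j'u|\le\sum_jc_j|y_j'u|\le\sum_j|y_j'u|\qquad\mbox{for all }u\in\R^n.
\end{equation}

\begin{lemma}\label{lem:weights}
Let $\I$ and $\rho$ be as in Theorem \ref{thm:upper}, and let $\beta^*\in\I$. There are $w\in[0,\infty)^p$ and $\beta$ with $X\beta=X\beta^*$ such that $\|\beta\|_w^2\le C\rho$ and at most $C\rho$ eigenvalues of $K_w$ exceed $4$.
\end{lemma}

\begin{proof}
We may assume $X\beta^*\ne0$. Write $R=R_X(\I)$. The zonotope $\mathcal Z=\sum_j[-\frac12,\frac12]\beta_j^*X_j$ is a translate of a subset of $X\I$. So some estimator $\check\theta$ has risk at most $R+1$ whenever the mean lies in $\mathcal Z$. Apply (\ref{tal}) to the support function of $\mathcal Z$. We obtain a matrix $B=(\tau_jX_j)_{j\in T}$, with $\tau_j>0$ and $N=\#T\le Cn\log(2n)$, such that
\[
\mathcal Z/2\subset B[-1,1]^N\subset\mathcal Z.
\]
In particular, $X\beta^*=Bu$ for some $u\in[-4,4]^N$.

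For $Q\succeq0$, the Bayes risk for the mean $\theta=Bg$ with $g\sim\mathcal N(0,Q)$ is
\[
\varphi(Q)=\min_G\big\{\tr[(I-G)BQB'(I-G)']+\|G\|_F^2\big\}.
\]
Suppose $Q$ has unit diagonal, and take $g\sim\mathcal N(0,Q/\kappa)$ with $\kappa=2\log(100N)$. Then $g\in[-1,1]^N$ with probability at least $0.99$. By Markov's inequality,
\[
\mathbb P\big(\|\check\theta-\theta\|^2>100(R+1)\big)\le0.02.
\]
Given $Y$, the vector $\theta$ is Gaussian with a fixed covariance of trace $\varphi(Q/\kappa)$. If this trace is positive, Anderson's inequality and the Paley--Zygmund inequality give
\[
\mathbb P\big(\|\check\theta-\theta\|^2>\varphi(Q/\kappa)/2\big)\ge1/12.
\]
Hence $\varphi(Q)\le\kappa\varphi(Q/\kappa)\le200\kappa(R+1)\le C\rho$.

By the minimax theorem, a single matrix $G$ achieves this bound for all such $Q$. In particular $\|G\|_F^2\le C\rho$. By semi-definite duality there are $\mu_j>0$ with
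\[
B'(I-G)'(I-G)B\preceq\diag(\mu),\qquad\sum_{j\in T}\mu_j\le C\rho.
\]
For $j\in T$ put $w_j=\tau_j^2/\mu_j$ and $\beta_j=\tau_ju_j$, and set the other entries to zero. Then $\|\beta\|_w^2\le16\sum_j\mu_j$ and $(I-G)K_w(I-G)'\preceq I$. On a subspace of codimension at most $4\|G\|_F^2$ we have $\|G'x\|\le\|x\|/2$. Its image under $(I-G)'$ has the same dimension, and every $y=(I-G)'x$ in this image satisfies $y'K_wy\le\|x\|^2\le4\|y\|^2$. The Courant--Fischer theorem completes the proof.
\end{proof}

The second lemma is a standard model selection bound in the manner of \cite{bm}.

\begin{lemma}\label{lem:select}
Let $r_v=\|(I-H_v)X\beta^*\|^2+\tr H_v^2$. The estimator (\ref{rule}) has risk at most $C\min_{v\in\mathcal W}(r_v+\Delta_v)$.
\end{lemma}

\begin{proof}
Put $b=(I-H_v)X\beta^*$. Each of the two quantities
\[
\|H_vY-X\beta^*\|^2-r_v\qquad\mbox{and}\qquad\|Y-H_vY\|^2+2\tr H_v-\|\epsilon\|^2-r_v
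\]
has the form $u'\epsilon+\epsilon'M\epsilon-\tr M$. For the first, $(u,M)=(-2H_vb,H_v^2)$. For the second, $(u,M)=(2(I-H_v)b,H_v^2-2H_v)$. In both cases $M$ is semi-definite, $\|M\|\le1$, and $\|u\|,\|M\|_F\le2\sqrt{r_v}$. By \cite[Lemma 1]{lm},
\[
\mathbb P\big(|\epsilon'M\epsilon-\tr M|>2\|M\|_F\sqrt x+2\|M\|x\big)\le2e^{-x}.
\]
Together with the Gaussian tail bound, this shows that each quantity is at most $7\sqrt{r_vx}+2x\le r_v/2+27x$ in absolute value, with probability at least $1-4e^{-x}$.

Take $x=\Delta_v+y$ with $y>0$. Since $\sum_ve^{-\Delta_v}\le1$, all these bounds hold together with probability at least $1-8e^{-y}$. On this event, (\ref{rule}) implies for every $v$ that
\[
r_{\widehat v}/2+27\Delta_{\widehat v}\le3r_v/2+81\Delta_v+54y.
\]
The loss is at most $3r_{\widehat v}/2+27\Delta_{\widehat v}+27y$, hence at most $C(r_v+\Delta_v+y)$. Integrating over $y$ and using $\Delta_v\ge1$ proves the lemma.
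\end{proof}

We can now prove Theorem \ref{thm:upper}. Let $\beta^*\in\I$, and take $w$ and $\beta$ from Lemma \ref{lem:weights}. For any $\lambda>0$,
\[
\|\beta\|_{w/\lambda}^2\le C\lambda\rho,\qquad\tr H_{w/\lambda}^2\le C\rho+16n/\lambda^2.
\]
Apply Lemma \ref{lem:grid} to $w/\lambda$ with $k=\max\{1,\lceil\tr H_{w/\lambda}^2\rceil\}$, and then Lemma \ref{lem:select}. We obtain
\[
r(\widehat\theta,\beta^*)\le C\big\{\lambda\rho+(\rho+n/\lambda^2)\log^2p\big\}.
\]
The choice $\lambda=(n\log^2p/\rho)^{1/3}$ gives the risk bound. The bound on $\Pi(n,p)$ follows because $\rho^{2/3}\le C\rho$.\qed

\begin{thebibliography}{99}
\bibitem{aim} S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. In \emph{IEEE Conference on Computational Complexity}, 2014.
\bibitem{bss} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721, 2012.
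\bibitem{bellec} P. C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46:30--59, 2018.
\bibitem{by} P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.
\bibitem{bm} L. Birg\'e and P. Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268, 2001.
\bibitem{ct} E. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35:2313--2351, 2007.
\bibitem{cnw} M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. arXiv:1507.02268, 2015.
\bibitem{cp} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In \emph{ACM Symposium on Theory of Computing}, 2015.
\bibitem{devore} R. A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 23:918--925, 2007.
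\bibitem{ding} Y. Ding, Q. Peng, Z. Song and H. Chen. Variable selection and regularization via arbitrary rectangle-range generalized elastic net. arXiv:2112.07785, 2021.
\bibitem{dj} D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.
\bibitem{dlm} D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18:1416--1437, 1990.
\bibitem{fg} D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. \emph{Ann. Statist.}, 22:1947--1975, 1994.
\bibitem{jn} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.}, 46:1603--1629, 2018.
\bibitem{jnbook} A. Juditsky and A. Nemirovski. \emph{Statistical Inference via Convex Optimization}. Princeton University Press, 2020.
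\bibitem{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
\bibitem{neykov} M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{rs} R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. \emph{SIAM J. Comput.}, 25:252--271, 1996.
\bibitem{talagrand} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108:363--369, 1990.
\bibitem{wu} L. Wu, Y. Yang and H. Liu. Nonnegative-lasso and application in index tracking. \emph{Comput. Statist. Data Anal.}, 70:116--126, 2014.
\end{thebibliography}

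\end{document}
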